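# Asymptotically Optimal Voluntary Communication for Learning Nash Equilibria of Generic Games in Random Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many communication attempts are needed to learn a Nash equilibrium (NE) of a finite game with an unknown state. Agents receive private linear Gaussian signals that jointly identify the state. They hear from each other only over independently failing links with acknowledgements. Utilities are analytic in the state, and almost every state is assumed to give a game that is regular or has a pure NE. For almost every state $\theta$, eventually keeping the equilibrium gap below $t^{-\alpha}$, $0<\alpha<1/2$, takes $(W(\theta)+o(1))\log\log T/\log(1/(2\alpha))$ attempts by time $T$. Here $W(\theta)$ is the value of an explicit gossip problem. The lower bound covers all protocols, including those that signal through timing or silence, and one protocol attains it without knowing the state. For almost every state, agents can learn an NE and cease communication exactly when $W(\theta)=0$. We compute $W$ in closed form for private payoffs on a complete network with identical links. For private payoff estimates that converge at an unknown rate, we characterize all games in which communication can cease.**

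## I. Introduction

Teams of robots, sensors and radios must often settle on mutually consistent decisions while they are still learning about their environment. Every transmission uses energy and may be lost. Aydın and Eksin [1], [2] proposed letting each agent decide when and to whom it transmits. They added such a voluntary rule to decentralized fictitious play and gave convergence results for weakly acyclic games whose pure Nash equilibria (NE) are strict. In the simulations of [1], about half of the attempts are saved and the agents eventually fall silent. Two underlying questions remain. How few attempts are enough, and in which games can agents stop communicating?

Existing bounds measure other quantities. Communication complexity counts the bits needed to solve a worst-case game whose payoffs are known exactly to their owners [3], [4]. With noisy payoffs, order $\log\log T$ batches are necessary and sufficient for near-optimal worst-case regret in bandits [5], [6] and in two-player zero-sum Markov games [7]. Upper bounds on communication rounds are known for cooperative games [8]. These results count global rounds and do not identify which links must be used. With finitely many states, event-triggered rules can learn the state under arbitrarily sparse communication [9].

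We answer both questions for finite games with analytic utilities, linear Gaussian signals, and Bernoulli links with acknowledgements. We assume that almost every state gives a game that is regular or has a pure NE. This includes potential games, weakly acyclic games, and the family of all games of a given size. For almost every state $\theta$, the optimal number of attempts by time $T$ is

$$(W(\theta)+o(1))\,R(T)$$

(Theorems 1 and 2). The function $R$ depends only on the required accuracy. It has order $\log\log T$ for accuracy $t^{-\alpha}$ with $0<\alpha<1/2$, and order $\log T/\log\log T$ for accuracy $t^{-1/2}(\log t)^\beta$ with $\beta>0$. The constant $W(\theta)$ is the cost of the cheapest message sequence that gives each agent the information on which its equilibrium strategy depends.

Suppose that each agent observes only its own payoffs and every pair is linked with success probability $p$. In almost every game, an equilibrium at which $m$ agents randomize then costs $m/p$ or $(2m-2)/p$, according to its support sizes (Theorem 3). If the private payoff estimates converge at an unknown rate, communication can cease if and only if the game has a pure NE that is strict up to one harmless tie (Theorem 4). This last result needs no genericity.

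Several ingredients have precedents. Rapidly growing update times come from batched learning [5], [6], local alarms from geometric monitoring [10], and the count $2m-2$ from one-way gossip [11]. Theorem 4 uses the locking-sequence argument of [12]. The main obstacle is that synchronized agents can convey information through timing and silence [13], [14], so the absence of a message chain does not imply the absence of information. Our key step shows that such signaling cannot improve even the leading constant.

## II. Multi-Agent Learning in Random Networks with Private Signals

Each agent $i\in\mathcal N=\{1,\dots,N\}$ has an action set $\mathcal A_i$ with at most $K$ elements. Its utility $u_i(a,\theta)$ depends on the profile $a\in\mathcal A=\prod_i\mathcal A_i$ and on an unknown state $\theta\in\mathbb R^d$. We call this game $\Gamma(\theta)$ and extend utilities multilinearly to mixed profiles $\sigma$. The *gap* is

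$$G(\sigma,\theta)=\max_{i}\max_{a_i\in\mathcal A_i}\big[u_i(a_i,\sigma_{-i},\theta)-u_i(\sigma,\theta)\big]. \tag{1}$$

It vanishes exactly when $\sigma$ is an NE of $\Gamma(\theta)$.

At time $t=1,2,\dots$, agent $i$ privately observes

$$y_i(t)=H_i\theta+\xi_i(t), \tag{2}$$

where $H_i$ is a matrix and $\xi_i(t)$ is noise (see Assumption 1). We write $H$ and $\xi(t)$ for the stacked quantities, $H_I$ for the stack over $I\subseteq\mathcal N$, and $H_I^+$ for its pseudoinverse. For $z=(z_i)_i$, let $\|z\|=\max_i|z_i|$, where $|\cdot|$ is the Euclidean norm. Agents observe neither realized payoffs nor the actions of others.

**Communication network.** The links form a strongly connected directed graph. An attempt on link $(i,j)$ at time $t$ is delivered if $c_{ij}(t)=1$, where

$$c_{ij}(t)\sim\text{Bernoulli}(p_{ij}),\qquad 0<p_{ij}\le1, \tag{3}$$

independently across links and times and independently of the signals. As in [1], a free acknowledgement tells the sender whether the attempt succeeded. A failed attempt leaves no trace at the receiver.

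**Definition 1 (Protocol)** *An agent's view consists of a shared independent random seed, its signals, the outcomes of its attempts, and the messages it has received with their senders and times. At time $t$, after observing $y_i(t)$, agent $i$ chooses which outgoing links to attempt and what to send on each. After the deliveries, it chooses a mixed action $\sigma_i(t)$. A protocol specifies these choices as measurable functions of the view.*

Message contents are unrestricted. A protocol may depend on the whole model, but not on $\theta$. Let $M(T)$ be the total number of attempts up to time $T$.

**Definition 2 (Admissible accuracy)** *Let $\varepsilon(t)$ be continuous and decrease to zero. For large $t$, put*

$$\ell(t)=\log\log t,\qquad s^\pm(t)=\varepsilon(t)^{-2}\ell(t)^{\pm10}.$$

*We call $\varepsilon$ admissible with clock $R$ if $s^-(t)\to\infty$, $s^+(t)/t\to0$, and $R$ is a continuous, strictly increasing, unbounded function with $R(t)-R(s^\pm(t))\to1$ for both signs.*

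Accuracy $\varepsilon(t)$ requires about $\varepsilon(t)^{-2}$ samples, so $R$ counts how often information must be refreshed. Substitution verifies the two main examples:

$$\varepsilon(t)=t^{-\alpha},\quad 0<\alpha<\tfrac12:\qquad R(T)=\frac{\log\log T}{\log(1/(2\alpha))}, \tag{4}$$

$$\varepsilon(t)=\frac{(\log t)^\beta}{\sqrt t},\quad\beta>0:\qquad R(T)=\frac{\log T}{2\beta\log\log T}. \tag{5}$$

### A. The Communication Cost of a Game

Let $x$ be an NE with supports $S_i$, and put $d_i=|S_i|-1$. Let $F_i(\sigma,\theta)\in\mathbb R^{d_i}$ list the payoff differences between the actions in $S_i$ and one fixed action in $S_i$. Let $J$ be the Jacobian of $F=(F_i)_i$ at $x$ with respect to $\sigma\in\prod_i\Delta(S_i)$.

The equilibrium is *regular* if $J$ is nonsingular and all actions outside the supports are strictly suboptimal. A game is regular if all its equilibria are. Each equilibrium of a regular game extends to a smooth branch $x(\theta)$ (Lemma 1). A set $I$ of agents *suffices* for $x_k$ at $\theta$ if

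$$Dx_k(\theta)v=0\quad\text{for all }v\in\ker H_I. \tag{6}$$

A *schedule* $w$ is a finite sequence of links, with repetitions allowed. Its cost is the sum of $1/p_{ij}$ over its entries. Let $I_k(w)$ consist of $k$ and all agents $j$ for which some subsequence of $w$ is a directed path from $j$ to $k$. The schedule *serves* $x$ if $I_k(w)$ suffices for $x_k$ for every $k$.

**Definition 3 (Communication cost)** *If $\Gamma(\theta)$ has a pure NE, set $W(\theta)=0$. If it is regular and has no pure NE, set*

$$W(\theta)=\min\{\operatorname{cost}(w): w\text{ serves some NE of }\Gamma(\theta)\}. \tag{7}$$

When $H$ is injective, listing all links $N-1$ times serves every equilibrium. Thus $W$ is bounded. The minimum is attained because every link costs at least one.

We call $\theta$ *generic* in either of two cases:

- **(a)** Some pure profile is an NE at all states near $\theta$.
- **(b)** The game $\Gamma(\theta)$ is regular, has no pure NE, and for every $(x,k,I)$ the truth of (6) is constant near $\theta$.

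### B. Plans with Voluntary Alarms

A *plan* consists of a center $z^\circ$, a radius $\rho>0$, a schedule $w$, a constant $C$, and maps $g_k$ with values in $\Delta(\mathcal A_k)$. Its *core* is $\{z:\|z-z^\circ\|<\rho\}$ and its *domain* is $\{z:\|z-z^\circ\|\le2\rho\}$. Each $g_k$ is defined on the domain and depends only on $(z_j)_{j\in I_k(w)}$. We require

$$G(g(z),\theta)\le C\|z-H\theta\| \tag{8}$$

whenever $z$ is in the domain and $\|z-H\theta\|\le1$. Agents share a countable list of plans, supplied by Lemma 5.

Choose $t_0$ large enough that $s^+(t)\le t/2$ for $t\ge t_0$, and define

$$s^+(t_{r+1})=t_r. \tag{9}$$

Then $t_{r+1}\ge2t_r$ and $R(t_r)/r\to1$. Communication occurs only in the *sessions* $(t_r/2,t_r]$.

Each session is divided into a fixed number of slots, equal up to rounding. Within a slot, a sender repeats its message until it is acknowledged or the slot ends. A schedule uses one slot per entry. *Flooding* uses $N-1$ slots, in each of which every informed agent passes what it holds to all its out-neighbors.

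**Algorithm 1** Plans with voluntary alarms, for agent $i$

1. **Input:** The times $t_r$ and the list of plans. Initially no plan is held.
2. **for** sessions $r=1,2,\dots$ **do**
3. Let $z_i$ be the mean of the signals observed up to time $t_r/2$.
4. Raise an alarm if no plan is held, if $|z_i-z_i^\circ|>2\rho$, or if a message sent in session $r-1$ was never acknowledged. Flood any alarms.
5. If an alarm was raised or heard, *reset*. Flood the estimates, adopt the first plan whose core contains $z$ and whose constant is at most $\ell(t_r)$, and compute $g_i(z)$. If there is no such plan, hold none and take component $i$ of the lexicographically smallest NE of $\Gamma(H^+z)$.
6. Otherwise, follow the schedule of the current plan, forwarding all estimates held from this session. Compute $g_i(z)$.
7. Play the resulting mixed action during $(t_r,t_{r+1}]$. If data are missing, keep the previous action.
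8. **end for**

The initial action is arbitrary. Under a plan with an empty schedule, nobody transmits unless an alarm is raised.

## III. Communication Analysis

We use two assumptions.

**Assumption 1** *Each $u_i(a,\cdot)$ is real analytic on $\mathbb R^d$, and $H$ is injective. The vectors $\xi(t)$ are i.i.d. centered Gaussian with nonsingular covariance.*

The agents can therefore identify the state together, although none need be able to do so alone. The gap is Lipschitz in $(\sigma,\theta)$ on bounded sets.

**Assumption 2** *For Lebesgue-almost every $\theta$, the game $\Gamma(\theta)$ is regular or has a pure NE.*

This holds for families of weakly acyclic games. It also holds when $\theta$ lists all payoffs, because almost every finite game is regular [15].

Lemmas 1 and 2 are preliminary. The lower bound rests on Lemmas 3 and 4, and the upper bound on Lemma 5.

**Lemma 1** *Suppose Assumption 1 holds and $\Gamma(\theta^\circ)$ is regular. On a ball around $\theta^\circ$, the equilibria form finitely many analytic branches of regular equilibria, and for a constant $C_1$,*

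$$\min_x\|\sigma-x(\theta)\|\le C_1G(\sigma,\theta)\quad\text{for all }\sigma. \tag{10}$$

*The generic states form an open set on which $W$ is locally constant. Under Assumption 2, almost every state is generic.*

*Proof:* The implicit function theorem continues each equilibrium analytically, and regularity persists. Take $(\sigma,\theta)$ near $(x(\theta^\circ),\theta^\circ)$ and write $G=G(\sigma,\theta)$.

Actions outside $S_i$ lose at least a fixed amount, so they have weight $O(G)$. Actions in $S_i$ have weights bounded below, so each loses $O(G)$. Deleting the former actions and renormalizing gives $\sigma'$ with $\|\sigma'-\sigma\|+|F(\sigma',\theta)|=O(G)$. Since $J$ is nonsingular, $\|\sigma'-x(\theta)\|=O(G)$.

Thus the equilibria of $\Gamma(\theta^\circ)$ are isolated and finite in number. Away from them, compactness bounds $G$ below for $\theta$ near $\theta^\circ$. This proves (10), which also excludes other equilibria. Openness and local constancy follow from the definitions.

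An analytic function on a connected open set either vanishes identically or has a relatively closed null zero set. Applied to the pure payoff differences, this shows that the set of pure NE is locally constant off a null set. Applied to (6), on countably many balls covering the regular states, it proves the last claim. ■

Let $Q(T)$ be the sum of $1/p_{ij}$ over all deliveries up to time $T$.

**Lemma 2** *Under any protocol, almost surely, either $M$ and $Q$ are both bounded, or both diverge and $M(T)/Q(T)\to1$.*

*Proof:* Each attempt is chosen before its outcome is drawn. By the martingale strong law, the fraction of successful attempts tends to $p_{ij}$ on every link attempted infinitely often. Sum over the links. ■

Fix integers $1\le s<t$. The *pattern* of a run on $(s,t]$ is the chronological sequence $(L_1,\dots,L_n)$ of nonempty sets of links on which simultaneous deliveries occur. It records neither times nor contents. Concatenating these sets, each in a fixed order, gives a schedule.

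**Lemma 3 (silence reveals only the pattern)** *Consider two runs with the same seed, the same link variables, and the same signals up to time $s$. Suppose they have the same pattern on $(s,t]$, with schedule $w$, and the agents in $I_k(w)$ receive the same signals up to time $t$. Then $\sigma_k(t)$ is the same in both runs.*

*Proof:* The runs agree up to time $s$. Let stage $q$ of the pattern occur at times $\tau_q$ and $\tau_q'$ in the two runs. Call $(j,l)\in L_q$ *relevant* if $l=k$, or if a path from $l$ to $k$ uses strictly increasing stages after $q$. In that case $j\in I_k(w)$, and every earlier delivery to $j$ or $l$ in the pattern is relevant too.

We show by induction on $q$ that relevant deliveries have the same times and contents in both runs. Let $(j,l)\in L_q$ be relevant, and assume by symmetry that $\tau_q\le\tau_q'$.

In the first run, the deliveries to $j$ during $(s,\tau_q)$ are those at stages before $q$. By induction they occur identically in the second run. That run has no other deliveries to $j$ in this interval, since $\tau_q\le\tau_q'$. The seed, the link variables and the signals of $j$ also agree. Hence $j$ makes the same attempts, with the same outcomes, through time $\tau_q$.

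The second run therefore delivers the same message on $(j,l)$ at time $\tau_q$, at some stage $q'\le q$. If $q'<q$, this delivery is relevant, and induction gives $\tau_{q'}=\tau'_{q'}=\tau_q$, which is impossible. So $q'=q$, completing the induction.

All deliveries to $k$ are relevant, so its view at time $t$ is the same in both runs. ■

Let $\mathbb P$ denote the law of a run when $\theta$ is drawn independently from the standard Gaussian distribution.

**Lemma 4 (cost of one window)** *Suppose Assumption 1 holds, and let $\theta^\circ$ be generic with $W^\circ=W(\theta^\circ)>0$. There are a ball $B$ around $\theta^\circ$, on which $W=W^\circ$, and a constant $C$ such that, for every protocol, all integers $1\le s<t$ and all $\delta>0$,*

$$\mathbb P\big(\theta\in B,\ G(\sigma(t),\theta)\le\delta,\ Q(t)-Q(s)<W^\circ\big)\le C(\delta\sqrt s)^{1/2}. \tag{11}$$

*Proof:* Start with a ball from Lemma 1. For each $(x,k,I)$ that violates (6) at $\theta^\circ$, fix a unit vector $v\in\ker H_I$ with $Dx_k(\theta^\circ)v\ne0$. After shrinking $B$, there is $c>0$ such that, for all these finitely many triples,

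$$|x_k(\theta+hv)-x_k(\theta)|\ge c|h|\quad\text{whenever }\theta,\theta+hv\in B. \tag{12}$$

Only finitely many patterns cost less than $W^\circ$. Fix one, with schedule $w$, and fix a branch $x$. Let $E$ be the event that $\theta\in B$, this pattern occurs, and $\|\sigma(t)-x(\theta)\|\le C_1\delta$. By (10), it is enough to bound $\mathbb P(E)$.

The schedule $w$ does not serve $x$ at $\theta^\circ$. Choose $k$ for which $I_k(w)$ does not suffice, and take the corresponding $v$. Define a map $\Psi_h$ on the sample space by

$$\theta\mapsto\theta+hv,\qquad \xi(\tau)\mapsto\xi(\tau)-hHv\quad(1\le\tau\le s),$$

leaving everything else fixed. This map preserves all signals up to time $s$. It also preserves all later signals of the agents in $I_k(w)$.

If $\Psi_h\omega$ and $\Psi_{h'}\omega$ both lie in $E$, Lemma 3 shows that they give the same $\sigma_k(t)$. Then (12) gives $|h-h'|\le2C_1\delta/c$. With $b=3C_1\delta/c$, the events $\Psi_{qb}^{-1}E$, $q=0,\dots,n-1$, are therefore disjoint.

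The map $\Psi_h$ is a Gaussian shift with relative entropy $O(h^2s)$. By Pinsker's inequality, it changes any probability by at most $C_2|h|\sqrt s$. Summing over the disjoint events gives

$$\mathbb P(E)\le\frac1n+C_2nb\sqrt s.$$

We may assume $\delta\sqrt s<1$. Taking $n=\lceil(\delta\sqrt s)^{-1/2}\rceil$ proves (11). ■

**Lemma 5 (optimal plans)** *Suppose Assumption 1 holds. There is a countable list of plans, with schedules of bounded length, whose cores cover $\{H\theta:\theta\text{ generic}\}$. Whenever $H\theta$ is in the domain of a listed plan, its schedule costs $W(\theta)$. If $\Gamma(\theta)$ also has a pure NE, the plan prescribes a fixed pure NE of $\Gamma(\theta)$.*

*Proof:* Fix a generic $\theta^\circ$. Take a small Euclidean ball $B$ centered at it, with case (a) or (b) holding uniformly on its closure. Set $z^\circ=H\theta^\circ$. Choose $\rho$ so that $\|H\theta-z^\circ\|\le3\rho$ implies $\theta\in B$.

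In case (a), let $w$ be empty and let $g$ be the pure equilibrium. In case (b), let $w$ and $x$ attain (7). Writing $I=I_k(w)$, put

$$\phi_k(z)=\theta^\circ+H_I^+(z_I-z_I^\circ),\qquad g_k(z)=x_k(\phi_k(z)).$$

Reduce $\rho$ so that each $\phi_k$ maps the domain into $B$.

The matrix $H_I^+H_I$ is an orthogonal projection. Hence, for $\theta\in B$, the point $\phi_k(H\theta)$ lies in $B$ and differs from $\theta$ by a vector in $\ker H_I$. Since (6) holds throughout $B$, we have $x_k(\phi_k(H\theta))=x_k(\theta)$. Thus $\|g(z)-x(\theta)\|=O(\|z-H\theta\|)$.

In both cases, (8) follows when $\|z-H\theta\|\le\rho$. When $\rho<\|z-H\theta\|\le1$, the gap is bounded, so (8) holds after enlarging $C$.

The cores are open, so countably many cover their union. Schedule lengths are bounded because $W$ is. ■

We can now prove the matching bounds.

**Theorem 1 (lower bound)** *Suppose Assumptions 1 and 2 hold. Fix any protocol and an admissible $\varepsilon$ with clock $R$. For almost every $\theta$, the following hold almost surely.*

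1. *If $G(\sigma(t),\theta)=O(\varepsilon(t))$, then $\liminf_{T\to\infty}M(T)/R(T)\ge W(\theta)$.*
2. *If $G(\sigma(t),\theta)\to0$ and $W(\theta)>0$, then $M(T)\to\infty$.*

*Proof:* Countably many balls from Lemma 4 cover the generic states with $W>0$. By Lemma 1 and Fubini's theorem, it suffices to argue $\mathbb P$-almost surely on $\{\theta\in B\}$ for one such ball.

For part 1, fix $\eta>0$ and let $\tau_r=\lceil R^{-1}((1+\eta)r)\rceil$. For large $r$, admissibility gives $R(s^-(\tau_r))>(1+\eta)(r-1)$. Consequently,

$$\tau_{r-1}\le s^-(\tau_r)+1\le2s^-(\tau_r).$$

In particular, $\tau_r\ge2\tau_{r-1}$ and $\ell(\tau_r)\ge\frac12\log r$ for large $r$.

Let $E_r$ be the event in (11) with $s=\tau_{r-1}$, $t=\tau_r$ and $\delta=\varepsilon(\tau_r)\ell(\tau_r)$. Then $\delta\sqrt s\le\sqrt2\,\ell(\tau_r)^{-4}$, so $\mathbb P(E_r)=O((\log r)^{-2})$. It follows that $\sum_r\mathbf 1_{E_r}/r$ is finite almost surely. By Kronecker's lemma, the indices at which $E_r$ occurs have density zero.

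If the gap is $O(\varepsilon(t))$, the gap condition in $E_r$ holds for all large $r$. Hence $Q(\tau_r)-Q(\tau_{r-1})\ge W^\circ$ outside a set of indices of density zero. By time $T$, there are $R(T)/(1+\eta)-O(1)$ completed windows. Apply Lemma 2 and let $\eta\downarrow0$ along a sequence.

For part 2, fix $s$ and consider the event that $\theta\in B$, the gap tends to zero, and no delivery occurs after $s$. For each $\delta>0$, it implies the event in (11) for all large $t$. By Fatou's lemma, its probability is at most $C(\delta\sqrt s)^{1/2}$. Let $\delta\downarrow0$ and take the union over $s$. ■

An exceptional set of states is unavoidable. A protocol that always plays an equilibrium of one fixed game needs no messages in that game.

**Theorem 2 (attainment)** *Suppose Assumption 1 holds and $\varepsilon$ is admissible with clock $R$. Algorithm 1 has the following properties.*

1. *For every $\theta$, almost surely $G(\sigma(t),\theta)\le\varepsilon(t)$ for all large $t$.*
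2. *For every generic $\theta$, almost surely $M(T)/R(T)\to W(\theta)$. At such a state, $M$ is almost surely bounded if $W(\theta)=0$, and play almost surely settles on a pure NE in finite time if one exists.*

*Proof:* A session has a bounded number of messages, each with order $t_r$ chances of delivery. The probability that one is never delivered is exponentially small in $t_r$. By the Borel–Cantelli lemma, only finitely many sessions contain such a failure. The session after the last failure, or the first session if there is none, is a complete reset. From then on, all agents hold the same plan or all hold none.

By the law of the iterated logarithm, the estimates in session $r$ satisfy

$$\|z-H\theta\|=O\big(\sqrt{\ell(t_r)/t_r}\big). \tag{13}$$

A late session either uses a plan with $z$ in its domain and $C\le\ell(t_r)$, or uses an NE of $\Gamma(H^+z)$. By (8) or the Lipschitz continuity of $G$, the resulting gap is $O(\ell(t_r)^{3/2}t_r^{-1/2})$. For $t\in(t_r,t_{r+1}]$, equation (9) gives

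$$\varepsilon(t)\ge\varepsilon(t_{r+1})=\ell(t_{r+1})^5t_r^{-1/2}.$$

This proves part 1.

Now let $\theta$ be generic, with $H\theta$ in the core of plan $n$. That plan is eligible in every late session, so a late reset chooses one of the first $n$ plans. The estimates converge. After a sufficiently late reset, they never move by more than the smallest radius of these plans. They then remain in the chosen domain and cause no further alarm. Hence there are finitely many resets.

After the last reset the agents hold a plan, and its closed domain contains $H\theta$. By Lemma 5, each later session delivers messages of total cost exactly $W(\theta)$. There are $(1+o(1))R(T)$ sessions by time $T$, so Lemma 2 gives the limit. If $W(\theta)=0$, the schedule is empty. The claim about pure NE also follows from Lemma 5. ■

Theorem 1 permits messages of any size. Near the statistical rate $t^{-1/2}$, the same constant can be attained with no content at all.

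**Corollary 1** *Under the assumptions of Theorem 2, suppose $\varepsilon(t)=t^{-1/2+o(1)}$, as in (5). Then its conclusions hold for a protocol whose messages are all empty.*

*Proof:* Let $q_r=\lfloor\sqrt{t_r}\rfloor$. To send a symbol $b\in\{0,\dots,q_r-1\}$ in a slot, attempt only at times congruent to $b$ modulo $q_r$. One delivery conveys the symbol. Each slot allows order $\sqrt{t_r}$ attempts, so failure probabilities remain summable.

Clip the coordinates of each estimate to $[-t_r,t_r]$ and round them to multiples of $t_r^{-1/2}$. This preserves (13). A reset message now has $t_r^{O(1)}$ possible values, so it takes a bounded number of symbols and slots.

Add an alarm whenever an agent's estimate has changed by more than $\ell(t_r)/\sqrt{t_{r-1}}$ since the previous session. By (13), this happens finitely often. In a late session without a reset, each receiver knows the previous values of the estimates sent to it, from the preceding reset or the preceding use of the same schedule. A message therefore has $(\ell(t_r)\sqrt{t_r/t_{r-1}})^{O(1)}$ possible values. By (9), this is $t_r^{o(1)}$, so one symbol suffices when $t_0$ is large. The proof of Theorem 2 now applies. ■

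## IV. Games with Private Payoffs

The cost depends on both the game and the observations. The channel interference game of [1] is a potential game, so $W=0$. If every $H_i$ is injective, the empty schedule serves every regular equilibrium, and $W=0$ even when all equilibria are mixed.

We now consider *private payoffs*. The state is the list $u=(u_1,\dots,u_N)$ of payoff tables, and $H_iu=u_i$.

### A. The Cost in Closed Form

For an equilibrium $x$, let $m$ be the number of agents who randomize and let $n=\sum_id_i$. Define

$$\kappa(x)=\begin{cases}m,&\text{if }2\max_id_i=n,\\ 2m-2,&\text{otherwise.}\end{cases} \tag{14}$$

In particular, $\kappa(x)=0$ when $x$ is pure.

**Theorem 3** *Suppose payoffs are private, the network is complete, and $p_{ij}=p$ on every link. For almost every game $u$,*

$$W(u)=\frac1p\min\{\kappa(x):x\text{ is an NE of }u\}. \tag{15}$$

*Proof:* We may assume that $u$ is regular and has no pure NE. At an equilibrium, $J$ belongs to the space $\mathcal M$ of $n\times n$ matrices with zero diagonal blocks of sizes $d_i$. Nonsingularity forces $2d_i\le n$ for all $i$, and hence $m\ge2$.

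Changing $u_j$ changes $F_j$ arbitrarily and changes no other $F_i$. By implicit differentiation, $x_k$ has a nonzero derivative with respect to $u_j$ exactly when both agents randomize and block $(k,j)$ of $J^{-1}$ is nonzero. A schedule serves $x$ exactly when $j\in I_k(w)$ for all such pairs.

We first exclude accidental zeros. Fix the supports, and let $V$ be the set of pairs $(x,u)$ with these supports and $F(x,u)=0$. For each $x$, the map $u\mapsto F(x,u)$ is linear and onto $\mathbb R^n$. So $V$ is a smooth vector bundle over the $n$-dimensional open face, with the same total dimension as the space of games.

On each fiber, $u\mapsto J$ is linear and onto $\mathcal M$. Indeed, payoffs can realize $F_i(\sigma)=\sum_{j\ne i}J_{ij}(\sigma_j-x_j)$ in face coordinates for any $J\in\mathcal M$. A nonzero polynomial in $J$ therefore vanishes only on a null subset of $V$, whose projection to the space of games is null. Thus, in almost every game, a cofactor of $J$ vanishes at an equilibrium only if it vanishes on all of $\mathcal M$.

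We use the Frobenius–König theorem: a $q\times q$ matrix of zeros and distinct indeterminates has identically zero determinant exactly when it contains a zero submatrix whose numbers of rows and columns sum to more than $q$.

Delete a row in block $j$ and a column in block $k\ne j$. Every zero submatrix lies within one diagonal block $i$. If $i\in\{j,k\}$, that block's dimensions sum to $2d_i-1\le n-1$. Otherwise they sum to $2d_i$. Hence, for distinct randomizing agents, $k$ must hear from $j$ unless a third agent has $2d_i=n$.

Suppose some agent $i$ has $2d_i=n$. The requirement is then that $i$ hears from every other randomizing agent, and each of them hears from $i$. All $m$ must receive a message. A cycle through them that starts and ends at $i$ meets the requirement with $m$ messages.

Otherwise every randomizing agent must hear from every other, and we use the gossip argument of [11]. Take the shortest prefix of the schedule after which some agent $v$ has heard from all $m$. Every randomizing agent other than $v$ has sent a message in this prefix. Each must also receive a later message, since only $v$ is fully informed at that point. This requires at least $2m-2$ messages. Gathering at one randomizing agent and replying to the others attains the bound. ■

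For example, consider almost any two-agent game without a pure NE, with Gaussian signals and $p=1/2$. Accuracy $t^{-1/4}$ takes $(4+o(1))\log_2\log T$ attempts. Among three randomizing agents, supports of sizes $(2,2,2)$ cost $4/p$, while the larger supports $(3,2,2)$ cost only $3/p$. The optimal schedules above involve no agent who plays a pure action.

### B. Ceasing Communication without a Convergence Rate

The analysis in [1] assumes that beliefs converge but specifies no rate. To cover that setting, we replace (2) by arbitrary deterministic sequences of private payoff estimates $z_i(t)\to u_i$.

A protocol is *consistent* if $G(\sigma(t),u)\to0$ almost surely for every game $u$ and all such sequences. It *ceases at* $u$ if $M$ is almost surely bounded for each sequence converging to $u$.

**Definition 4 (Almost strict equilibrium)** *A pure NE $a$ is almost strict if there is an agent $i$ with the following property. For every pure best response $b$ of $i$ to $a_{-i}$, and every $j\ne i$, the action $a_j$ is the unique best response to $(b,a_{-ij})$.*

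Every strict NE is almost strict.

**Theorem 4** *Suppose payoffs are private and their estimates converge arbitrarily. A consistent protocol can cease at a game only if that game has an almost strict NE. Conversely, one consistent protocol ceases at every such game, and there almost surely plays only pure NE from some time on.*

*Proof:* For sufficiency, let $a$ be almost strict in $u^\circ$, with exceptional agent $i$. Let $g_i(z_i)$ be the first pure best response to $a_{-i}$ under $z_i$, and let $g_j=a_j$ for $j\ne i$. Strict inequalities persist, so $g(z)$ is an NE of every game $z$ near $u^\circ$. This defines a plan with an empty schedule and $C=2$.

Choose countably many such plans whose cores cover all games with an almost strict NE. Run Algorithm 1 with this list, times $t_r=2^rt_0$, and estimates $z_i(\lfloor t_r/2\rfloor)$. Every late session produces an NE of the estimated game, which proves consistency. At a covered game, the proof of Theorem 2 gives finitely many resets, since that part uses only convergence of the estimates. Finally, a pure NE of a game sufficiently close to $u$ is also an NE of $u$.

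For necessity, suppose a consistent protocol ceases at $u^*$. Put $\nu=(K^3+1)^{N|\mathcal A|}$. We claim that there are a finite estimate history $h$ and $\gamma>0$ with the following property. If $h$ is followed by constant estimates within $\gamma$ of $u^*$ in every entry, then a delivery after $h$ has probability at most $1/(2\nu)$.

Otherwise, every history has a finite extension, arbitrarily close to $u^*$, during which a delivery has probability greater than $1/(2\nu)$. Concatenate such extensions with distances tending to zero. The resulting estimates converge to $u^*$. By the reverse Fatou lemma, infinitely many deliveries occur with probability at least $1/(2\nu)$, a contradiction.

Reduce $\gamma$ below every nonzero difference between two entries of any $u_i^*$. Let $U_i$ consist of the tables obtained by adding to each entry of $u_i^*$ an integer number of *units* between $0$ and $K^3$, where a unit is $\gamma/K^3$. These perturbations preserve all strict comparisons between entries.

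For each of the $\nu$ games $u\in\prod_iU_i$, run the protocol on $h$ followed by the constant estimate $u$. Use the same seed and link variables in all runs. With probability at least $1/2$, no run has a delivery after $h$ and every gap tends to zero. Fix such a realization.

Agent $i$'s actions now depend only on $u_i$. Along a common subsequence of times, they converge to limits $\pi_i(u_i)$. Write $X_i=\{\pi_i(u_i):u_i\in U_i\}$. Consistency implies that

$$\pi_i(u_i)\text{ is a best response under }u_i\text{ to every profile in }\textstyle\prod_{j\ne i}X_j. \tag{16}$$

Each $X_i$ contains a pure action. To see this, fix a profile of the others as in (16), and give action number $k$ a bonus of $\lambda k$ units, where $\lambda\in\{0,\dots,K^2\}$. Each pair of actions ties for at most one $\lambda$, so some $\lambda$ gives a unique best response. Choose a pure $a_i\in X_i$ for each agent. By (16) and the choice of $\gamma$, the profile $a$ is an NE of $u^*$.

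Let $B_i$ be the set of pure best responses to $a_{-i}$ under $u_i^*$. A one-unit bonus makes any chosen member the unique best response, so $B_i\subseteq X_i$. If all $B_i$ are singletons, then $a$ is strict.

Otherwise choose $i$ with $|B_i|\ge2$. For $j\ne i$ and $b\in B_i$, (16) shows that $a_j$ is a best response to $(b,a_{-ij})$ under $u_j^*$. Suppose another action $a_j'$ is also a best response there. Choose $b'\in B_i\setminus\{b\}$, and add one unit to the entries of $u_j^*$ at $(a_j',b,a_{-ij})$ and $(a_j,b',a_{-ij})$. Agent $j$ now has different unique best responses to two profiles covered by (16), a contradiction. Thus $a$ is almost strict. ■

Every game covered by [1] has a strict NE. Theorem 4 shows that weak acyclicity is unnecessary for reaching a pure NE and falling silent. With private payoffs, the existence of a strict NE is necessary up to the single exception in Definition 4.

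## V. Conclusion

Under Assumptions 1 and 2, we identified the optimal asymptotic number of communication attempts at almost every state. It is the product of a clock set by the required accuracy and a gossip cost set by the game, the observations and the links. Timing can replace the contents of messages near the statistical rate, but it cannot reduce their number to leading order. For arbitrarily converging private payoff estimates, we also identified all games in which communication can cease.

The bounds are asymptotic and concern attempts only. Algorithm 1 is not a best-response dynamic, and we do not bound its computation or its initial transient. The optimal constant remains open for accuracy within a power of $\log\log t$ of $t^{-1/2}$, for links without acknowledgements, and for families that violate Assumption 2.
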